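\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[A M\"untz condition for adapted null controllability]
{A M\"untz condition for null controllability by one adapted scalar control of impulsive neutral equations driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We ask when a parabolic equation driven by a fractional Brownian motion with Hurst parameter $H>\frac12$ can be brought exactly to zero by one scalar control that does not anticipate the noise. We treat impulsive neutral equations with a self-adjoint generator having simple eigenvalues $-\lambda_n<0$, a constant nonzero noise coefficient, and distributed infinite delays that act along the control profile. The deterministic linear part is assumed to be null controllable. We prove that an adapted null control in $L^p$, $1\le p<\infty$, exists if and only if the noise acts along the control profile and
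\[
\sum_{n\ge1}\frac{(n\lambda_n)^{p(1-H)}}{\lambda_n}<\infty .
\]
Otherwise, the law of the final state has no atoms under any adapted control with paths in $L^p$. For the heat equation on an interval, the series converges exactly when $H>\frac56$ if $p=2$, and exactly when $H>\frac23$ if $p=1$. For $p(1-H)<1$ we also find the least cost of cancelling the noise in the linear equation, up to factors depending only on $H$ and $p$.

\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 60G22, 60H15, 35R10, 30B50.

\section{Introduction}

A system is null controllable if every initial state can be driven to zero in a prescribed time. For a parabolic equation with one scalar control, this is a moment problem for the exponentials built from the eigenvalues $\lambda_n$. Since the work of Fattorini and Russell \cite{FR}, the basic spectral requirement has been the M\"untz condition $\sum1/\lambda_n<\infty$. In this paper we find the condition that takes its place when the equation is driven by fractional noise and the control may use only the past of that noise. The equation is
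\begin{equation}\label{eq1}
\begin{split}
d[x(t)-g(x_t)c]&=[Ax(t)+f(x_t)c+u(t)c]\,dt+\sigma\,dB^H(t),\quad t\in[0,T],\\
x(t_k^+)-x(t_k^-)&=I_k(x(t_k^-)),\quad k=1,\dots,m,\\
x(t)&=\varphi(t),\quad t\le0 .
\end{split}
\end{equation}
The state lies in a real separable Hilbert space $X$. The operator $A$ is self-adjoint with simple eigenvalues $-\lambda_n<0$ and generates the semigroup $S(t)$. The control $u$ is real valued and $c\in X$ is its profile. The history is $x_t(\theta)=x(t+\theta)$, $\theta\le0$, and $f,g$ are real functionals of distributed delay type. The impulses occur at times $0<t_1<\dots<t_m<T$, and we put $t_m=0$ if there are none. Finally, $B^H$ is a fractional Brownian motion (fBm) with $H\in(\frac12,1)$ in a Hilbert space $Y$.

Lakhel \cite{Lak} studied the exact controllability of impulsive neutral equations with infinite delay and fractional noise. The example in that paper is a heat equation on $(0,\pi)$ with the control term $c(\xi)u(t)$, and \eqref{eq1} is modelled on it, with $u(t)$ taken to be a scalar. Two features of \cite{Lak} lead to our question. First, the map from controls to final states is assumed to be onto. This is impossible for a compact semigroup and a bounded control operator in infinite dimension \cite{Tri}, so the natural target for the example is zero. Second, the control used at time $t$ contains $\int_0^TS(T-s)\sigma\,dB^H(s)$, and so it depends on the future. Can the heat equation be steered to zero without this knowledge?

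The closest results we know on adapted controls concern finite dimensional or fully actuated systems. L\"u, Yong and Zhang \cite{LYZ} showed that, in a Brownian filtration, every integrable Hilbert space valued random variable is the time integral of an adapted integrable process. Wang, Yang, Yong and Yu \cite{WYYY} developed $L^p$ exact controllability for finite dimensional It\^o equations. Bank, Soner and Vo\ss{} \cite[Lemma 5.4]{BSV} characterized the variables $\int_0^Tu\,dt$ with $u$ adapted and square integrable. For the variable given by a scalar fBm at time $T$, their criterion reads $H>\frac12$. Autran \cite{Aut} recently found the cost of tracking an fBm by adapted controls of finite variation. For stochastic parabolic equations, null controllability of the associated \emph{deterministic} system yields equivalence of laws \cite{MvN} and the strong Feller property \cite{LX}. As far as we know, it has not been determined when one adapted control can cancel fractional noise in infinitely many modes at once.

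We show that, under the hypotheses of Section 3, this can be done in $L^p$ exactly when the noise acts along $c$ and
\begin{equation}\label{muntz}
\sum_{n\ge1}\frac{(n\lambda_n)^{p(1-H)}}{\lambda_n}<\infty .
\end{equation}
The formal value $H=1$ gives back the M\"untz condition. The analysis of the noise requires no gap condition and no regularity of the sequence $(\lambda_n)$. For $\lambda_n=n^2$, condition \eqref{muntz} becomes $H>1-\frac1{3p}$. Take $p=2$ and noise acting along $c$. Any finite number of modes of the heat equation can then be steered to zero by an adapted control for all $H>\frac12$. All modes can be steered by an anticipating control if $H>\frac34$. All modes can be steered by an adapted control only if $H>\frac56$.

The exponent has the following informal explanation. When time $s$ remains, about $N=1/s$ modes of the heat equation have to be managed. Doing so causally requires following the noise at the time resolution $s/N^2=s^3$. This takes a control of size $s^{-3(1-H)}$, which belongs to $L^p$ near $s=0$ precisely when $3p(1-H)<1$.

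Our controls are built from infinite convolution products, a classical device in M\"untz theory (see \cite{LK}). We use factors that amplify no frequency. The obstruction is an entropy argument in the spirit of Bode's sensitivity integral \cite{Bode} and its information-theoretic versions (see \cite{WLH}). It combines Girsanov's theorem with a nonanticipating form of the Birman--Solomyak entropy bound \cite{BS}. The delay terms are removed by a feedback. This is why we require them to act along $c$, which is more restrictive than in \cite{Lak}; see Remark \ref{rem:matched}.

Section 2 contains the facts about fBm and the approximation lemmas that we need. Section 3 states and proves the controllability criterion and the cost estimate. Section 4 applies them to the heat equation.

\section{Preliminaries}

Throughout, $H\in(\frac12,1)$ and $\alpha=H-\frac12$. We write $\widehat\psi(\omega)=\int\psi(t)e^{i\omega t}dt$, and functions given on an interval are extended by zero. For $a>0$ the fractional integrals are
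\[
J_+^a\psi(t)=\frac1{\Gamma(a)}\int_{-\infty}^t(t-r)^{a-1}\psi(r)\,dr,\qquad
J_-^a\psi(r)=\frac1{\Gamma(a)}\int_r^\infty(t-r)^{a-1}\psi(t)\,dt .
\]
They are adjoint to each other, and $J_+^aJ_+^b=J_+^{a+b}$.

Let $(\Omega,\F,(\F_t)_{t\in\R},\P)$ satisfy the usual conditions and let $W$ be a two-sided $(\F_t)$-Wiener process. Thus, for $s<t$, the increment $W(t)-W(s)$ is $\F_t$-measurable and independent of $\F_s$. By a scalar fBm we mean the Mandelbrot--Van Ness process
\begin{equation}\label{rep}
\beta^H(t)=d_H\int_\R J_-^\alpha1_{(0,t]}\,dW,\qquad t\ge0,
\end{equation}
where $d_H>0$ is such that $\E\beta^H(1)^2=1$. For $\psi\in L^2(0,T)$ we have (see \cite{PT})
\begin{equation}\label{wiener}
\int\psi\,d\beta^H=d_H\int_\R J_-^\alpha\psi\,dW,\qquad
\E\Big|\int\psi\,d\beta^H\Big|^2=\frac{d_H^2}{2\pi}\int_\R|\widehat\psi(\omega)|^2|\omega|^{1-2H}d\omega .
\end{equation}
This Wiener integral is a bounded operator from $L^2(0,T)$ to $L^2(\Omega)$.

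Let $Q$ be a nonnegative trace class operator on $Y$ with an orthonormal eigenbasis $(y_j)$. We put $B^H=\sum_j\beta_j^HQ^{1/2}y_j$, where the $\beta_j^H$ are obtained by \eqref{rep} from the coordinates of a cylindrical $(\F_t)$-Wiener process. For each $y\in Y$, the process $\langle B^H,y\rangle$ is $\|Q^{1/2}y\|$ times a scalar fBm.

\begin{lemma}\label{lem:cut}
For $\psi\in L^2(\R)$ and every interval $\Delta\subset[0,T]$,
\[
\E\Big|\int_\Delta\psi\,d\beta^H\Big|^2\le C_H\int_\R|\widehat\psi(\omega)|^2|\omega|^{1-2H}d\omega .
\]
\end{lemma}

\begin{proof}
We have $2\cdot1_{(a,b)}(t)=\operatorname{sgn}(t-a)-\operatorname{sgn}(t-b)$ a.e. On the Fourier side, multiplication by $\operatorname{sgn}(t-a)$ is the Hilbert transform, up to unimodular factors. The Hilbert transform is bounded on $L^2(|\omega|^{1-2H}d\omega)$ because $|1-2H|<1$, see \cite{HMW}. Now apply \eqref{wiener}.
\end{proof}

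\begin{lemma}\label{lem:pred}
Let $0<s\le T$, let $\chi\in L^2(T-s,T)$ satisfy $\chi\ge1$, and let $\zeta$ be $\F_{T-s}$-measurable. Then, for all $\eta>0$,
\[
\P\Big(\Big|\int_{T-s}^T\chi\,d\beta^H-\zeta\Big|\le\eta s^H\Big)\le C_H\eta .
\]
\end{lemma}

\begin{proof}
By \eqref{wiener}, the integral is Gaussian given $\F_{T-s}$. Its conditional variance is at least $d_H^2\Gamma(1+\alpha)^{-2}\int_0^sr^{2\alpha}dr$, which is a positive multiple of $s^{2H}$.
\end{proof}

The next lemma provides the kernels from which the controls are built.

\begin{lemma}\label{lem:filter}
Let $(\lambda_n)$ and $(a_n)$ be finite or infinite sequences of positive numbers with
\[
\sum_na_n\le\tau,\qquad K:=6\sum_na_n^{-1}e^{-a_n\lambda_n/4}<\infty .
\]
Then there is a real function $h\in L^2(0,\tau)$ such that
\[
\int_0^\tau h(t)e^{\lambda_nt}dt=1\ \text{ for all }n,\qquad|\widehat h(\omega)|\le\min(2,K/|\omega|)\ \text{ for all }\omega\in\R .
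\]
\end{lemma}

\begin{proof}
Put $\Phi(z)=\int_0^13(1-t)^2e^{zt}dt=6z^{-3}(e^z-1-z-z^2/2)$. Jensen's inequality gives $\Phi(z)\ge e^{z/4}$ for $z\ge0$, and integration by parts gives $|\Phi(i\omega)|\le6/|\omega|$. We claim that
\begin{equation}\label{disc}
|1-\Phi(i\omega)|\le1,\qquad\omega\in\R .
\end{equation}
With $P(\omega)=\cos\omega-1+\omega^2/2$ we have $\Phi(i\omega)=6\omega^{-3}(P'+iP)$. So \eqref{disc} says that $\omega^3P'-3P^2-3P'^2\ge0$. This function is even and vanishes at $0$. Since $P+P''=\omega^2/2$, its derivative is $\omega^3(1-\cos\omega)$, and the claim follows.

Let $h_n(t)=3(1-t/a_n)^2/(a_n\Phi(a_n\lambda_n))$ on $[0,a_n]$. Then $\int h_ne^{\lambda_nt}dt=1$ and $\widehat h_n(\omega)=\Phi(ia_n\omega)/\Phi(a_n\lambda_n)$. The disc $|1-z|\le1$ is convex and contains $0$, so $|1-\widehat h_n|\le1$. Define $h^{(N)}\in L^2(0,\tau)$ by
\[
\delta_0-h^{(N)}=(\delta_0-h_1)*\dots*(\delta_0-h_N),
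\]
where $\delta_0$ is the Dirac mass. Then $\int h^{(N)}e^{\lambda_nt}dt=1$ for $n\le N$. Moreover,
\[
|\widehat{h^{(N)}}|=\Big|1-\prod_{n\le N}(1-\widehat h_n)\Big|\le\min\Big(2,\sum_{n\le N}|\widehat h_n|\Big)\le\min(2,K/|\omega|).
\]
This settles the finite case. In the infinite case, the last bound shows that $(h^{(N)})$ is bounded in $L^2(0,\tau)$, and any weak limit point has the required properties.
\end{proof}

The remaining two lemmas serve the negative results. An \emph{FV process} is an adapted real process whose paths are right-continuous and of finite variation. Its variation measure is denoted by $|dV|$.

\begin{lemma}\label{lem:quant}
Let $n\ge1$ be an integer and $\rho>0$. There is a set $\mathcal V$ of at most $e^{18n}$ step functions on $[0,1]$ with the following property. For every FV process $V$ with $V(0)=0$, there are a process $V^\sharp$ with paths in $\mathcal V$ and a bounded progressively measurable process $\varepsilon$ such that $\|\varepsilon\|_{L^2(0,1)}\le12\rho/n$ everywhere on $\Omega$, and
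\[
V=V^\sharp+\varepsilon\ \text{ on }[0,1]\quad\text{whenever }|dV|((0,1])\le\rho .
\]
\end{lemma}

\begin{proof}
We may take $\rho=1$. Suppose first that $V$ is nondecreasing with values in $[0,1]$. For $j\ge0$, let $[t]_j$ be the largest multiple of $4^{-j}/n$ not exceeding $t$, and set
\[
V_j(t)=\frac{2^j}n\big\lfloor n2^{-j}V([t]_j)\big\rfloor,\qquad V^\sharp=\max_{j\ge0}V_j .
\]
These processes are adapted and right-continuous, and $V_j=0$ if $2^j>n$. If $2^j\le n$, a path of $V_j$ is determined by a nondecreasing sequence of $n4^j$ integers between $0$ and $r=\lfloor n2^{-j}\rfloor\ge n2^{-j-1}$. The number of such sequences is
\[
\binom{n4^j+r}{r}\le\Big(\frac{e(n4^j+r)}r\Big)^r\le(3e\,8^j)^{n2^{-j}} .
\]
Multiplying over $j$, we see that $V^\sharp$ has at most $(24e)^{2n}\le e^{9n}$ possible paths.

For every $j$ we have $0\le V(t)-V^\sharp(t)\le V(t)-V([t]_j)+2^j/n$. Hence $V(t)-V^\sharp(t)>2^{j+1}/n$ only if $V$ increases by more than $2^j/n$ over the cell of the $j$th grid that contains $t$. There are at most $n2^{-j}$ such cells, and their total length is at most $8^{-j}$. Therefore
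\[
\int_0^1(V-V^\sharp)^2dt\le\frac4{n^2}+\sum_{j\ge0}\frac{4^{j+2}}{n^2}\,8^{-j}=\frac{36}{n^2}.
\]
For general $V$, let $V^+$ and $V^-$ be its positive and negative variation processes. Apply the construction to $\min(V^+,1)$ and $\min(V^-,1)$, and subtract.
\end{proof}

From now on $L=2^{11}$.

\begin{lemma}\label{lem:spline}
For every integer $M$ larger than an absolute constant, there are real functions $\psi_0,\dots,\psi_{M-1}\in C^1(\R)$, supported in $[0,1]$, with the following properties.
\begin{itemize}
\item[(i)] $|\widehat\psi_l(\omega)|\le\min(1,4M/|\omega|)^M$.
\item[(ii)] $\big\|J_-^\alpha\sum_la_l\psi_l\big\|_{L^2(0,1)}\ge3^{-M}$ whenever $a\in\R^M$ and $\sum_la_l^2=1$.
\item[(iii)] If $\mu_1,\dots,\mu_{LM}$ are distinct points of $[0,M]$, then for each $l$ there is a real linear combination $\chi_l$ of the functions $e^{\mu_nt}$ with $|\psi_l-\chi_l|\le24^{-M}$ on $[0,2]$.
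\end{itemize}
\end{lemma}

\begin{proof}
Let $b=1/(2M)$. Let $\psi$ be the $M$-fold convolution power of $b^{-1}1_{[0,b]}$, and take the B-splines $\psi_l(t)=\psi(t-lb)$. Then
\[
|\widehat\psi_l(\omega)|=\Big|\frac{\sin(\omega/4M)}{\omega/4M}\Big|^M,\qquad\|\psi_l'\|_\infty\le b^{-2}=4M^2 .
\]
This gives (i).

For (ii), let $\Psi=\sum a_l\psi_l$. Plancherel's theorem gives
\[
\|\Psi\|_2^2\ge\frac1{2\pi}\int_{-\pi/b}^{\pi/b}|\widehat\psi(\omega)|^2\Big|\sum_la_le^{ilb\omega}\Big|^2d\omega\ge\Big(\frac4{\pi^2}\Big)^M .
\]
Also $\Psi=J_+^\alpha(J_+^{1-\alpha}\Psi')$, and $|J_+^{1-\alpha}\Psi'|\le2\|\Psi'\|_\infty\le8M^3$ on $[0,1]$. Hence
\[
\|\Psi\|_2^2=\int_0^1(J_+^{1-\alpha}\Psi')(J_-^\alpha\Psi)\,dt\le8M^3\|J_-^\alpha\Psi\|_{L^2(0,1)} .
\]
Since $4/\pi^2>1/3$, (ii) holds for large $M$.

For (iii), put $N=LM$ and let $\Pi_t(z)$ be the Lagrange polynomial that interpolates $z\mapsto e^{zt}$ at $\mu_1,\dots,\mu_N$. For fixed $z$, it is a linear combination of the functions $e^{\mu_nt}$. For $0\le t\le2$ and $|\omega|\le100M$, the Hermite--Genocchi formula for the remainder gives
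\[
|e^{-i\omega t}-\Pi_t(-i\omega)|\le\frac{2^Ne^{2M}}{N!}\prod_{n\le N}|i\omega+\mu_n|\le\Big(\frac{202e}L\Big)^Ne^{2M}\le e^{-(L-2)M}.
\]
Let $\chi_l(t)$ be the real part of $\frac1{2\pi}\int_{|\omega|\le100M}\widehat\psi_l(\omega)\Pi_t(-i\omega)\,d\omega$. By Fourier inversion and (i),
\[
|\psi_l(t)-\chi_l(t)|\le\frac{100M}\pi e^{-(L-2)M}+\frac{100M}{\pi(M-1)}25^{-M},
\]
which is at most $24^{-M}$ for large $M$.
\end{proof}

\section{Controllability Result}

Fix $1\le p<\infty$ and put
\[
\kappa=p(1-H).
\]
A \emph{control} is a real progressively measurable process $u$ with $\int_0^T|u|^pdt<\infty$ a.s. The negative results below therefore allow the control to use the infinite past of $W$ and any further randomness in $(\F_t)$. The controls that we construct use, at time $t$, only the noise on $[0,t]$. The initial history $\varphi:(-\infty,0]\to X$ is deterministic, bounded and continuous.

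\begin{definition}
A mild solution of \eqref{eq1} is an adapted process $x$ with the following properties. It equals $\varphi$ on $(-\infty,0]$. Its paths are continuous except at the $t_k$, where they are left-continuous and have right limits. Almost surely, for all $t\in[0,T]$,
\begin{align*}
x(t)={}&S(t)\big(\varphi(0)-g(\varphi)c\big)+g(x_t)c+A\int_0^tS(t-s)g(x_s)c\,ds\\
&+\int_0^tS(t-s)\big(f(x_s)+u(s)\big)c\,ds+\int_0^tS(t-s)\sigma\,dB^H(s)\\
&+\sum_{t_k<t}S(t-t_k)I_k(x(t_k)),
\end{align*}
where the first integral belongs to $D(A)$.
\end{definition}

\begin{definition}
System \eqref{eq1} is \emph{$L^p$-null controllable} if for every $\varphi$ there is a control $u$ with $\E\int_0^T|u|^pdt<\infty$ such that $x(T)=0$ a.s.
\end{definition}

We use the following hypotheses.
\begin{itemize}
\item[$(\mathcal H.1)$] $A$ is self-adjoint, and $X$ has an orthonormal basis $(e_n)_{n\ge1}$ with $Ae_n=-\lambda_ne_n$ and $0<\lambda_1<\lambda_2<\cdots$. All the numbers $c_n=\langle c,e_n\rangle$ are nonzero.
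\item[$(\mathcal H.2)$] The delay functionals are
\[
f(\psi)=\int_{-\infty}^0F(\theta)q_1(\psi(\theta))\,d\theta,\qquad g(\psi)=\int_{-\infty}^0G(\theta)q_2(\psi(\theta))\,d\theta,
\]
where $q_1,q_2:X\to\R$ are Lipschitz, $G\in C^1((-\infty,0])$, and $F,G,G'$ are integrable.
\item[$(\mathcal H.3)$] The maps $I_k:X\to X$ are Lipschitz.
\item[$(\mathcal H.4)$] $\sigma\in\mathcal L(Y,X)$ and $\sigma Q^{1/2}\ne0$.
\item[$(\mathcal H.5)$] There is a bounded linear operator $\mathcal N:X\to L^p(t_m,T)$ such that
\[
S(T-t_m)y+\int_{t_m}^TS(T-t)c\,(\mathcal Ny)(t)\,dt=0,\qquad y\in X .
\]
\end{itemize}
No Lipschitz constant is assumed to be small. Hypothesis $(\mathcal H.5)$ expresses the null controllability of the deterministic linear equation. It is used only to remove the state left by the last impulse, or the initial state if there are no impulses.

\begin{theorem}\label{th1}
Assume $(\mathcal H.1)$--$(\mathcal H.4)$. Then \eqref{eq1} has a unique mild solution for every $\varphi$ and every control. Consider the conditions
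\begin{equation}\label{cond}
\operatorname{Ran}(\sigma Q^{1/2})\subset\R c\qquad\text{and}\qquad\sum_{n\ge1}n^\kappa\lambda_n^{\kappa-1}<\infty .
\end{equation}
\begin{itemize}
\item[(a)] If both conditions and $(\mathcal H.5)$ hold, then \eqref{eq1} is $L^p$-null controllable.
\item[(b)] If either condition fails, then $\P(x(T)=x^*)=0$ for every $\varphi$, every control and every $x^*\in X$.
\end{itemize}
In particular, under $(\mathcal H.1)$--$(\mathcal H.5)$, $L^p$-null controllability is equivalent to \eqref{cond}.
\end{theorem}

The theorem will follow from a result on a scalar moment problem. Let $0<\lambda_1<\lambda_2<\cdots$ be any finite or infinite sequence. Given random variables $b_n$ and an FV process $U$, define the event
\begin{equation}\label{event}
\cS=\Big\{\int_{(0,T]}e^{\lambda_nt}dU(t)+\int_0^Te^{\lambda_nt}d\beta^H(t)=b_n\ \text{ for all }n\Big\}.
\end{equation}
For a control $u$ we take $dU=u\,dt$. Let $\mathcal E_p(T)$ be the infimum of $\E\int_0^T|u|^pdt$ over the controls for which $\P(\cS)=1$ when all $b_n=0$, with $\inf\emptyset=\infty$.

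\begin{theorem}\label{th2}
\begin{itemize}
\item[(a)] If $\kappa<1$, there is a constant $C$, depending only on $H$ and $p$, such that
\[
C^{-1}\mathcal M\le\mathcal E_p(T)\le C\mathcal M,\qquad\text{where }\ \mathcal M=\sum_nn^{2\kappa-1}\min\Big(T,\frac n{\lambda_n}\Big)^{1-\kappa}.
\]
\item[(b)] Let $\kappa>0$ be arbitrary. Suppose that $\sum n^\kappa\lambda_n^{\kappa-1}=\infty$ and that all $b_n$ are $\F_{T_0}$-measurable for some $T_0<T$. Then $\P(\cS)=0$ for every control. If $p=1$, the same holds for every FV process $U$.
\end{itemize}
\end{theorem}

Both the lower bound and part (b) rest on the following estimate. It says that, with high probability, matching $LM$ moments forces a variation of order $s^HM^{2-2H}$ on the interval $(T-2s,T-s]$, unless the variation after that interval is exponentially large.

\begin{proposition}\label{prop}
Let $\delta=10^{-7}$. There is an absolute constant $M_0\ge2$ with the following property. Let $M\ge M_0$ be an integer and $0<s\le T/2$. Suppose that the sequence $(\lambda_n)$ has at least $LM$ terms, that $s\lambda_{LM}\le M$, and that the $b_n$ are $\F_{T-2s}$-measurable. Then, for every FV process $U$, the event
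\[
\cS\cap\big\{|dU|((T-2s,T-s])\le\delta d_Hs^HM^{2-2H}\big\}\cap\big\{|dU|((T-2s,T])\le d_Hs^H2^M\big\}
\]
has probability at most $2^{-M}$.
\end{proposition}

\begin{proof}
Call this event $\mathcal A$. All inequalities below are claimed for $M$ larger than an absolute constant.

\smallskip
\emph{Step 1: Scaling.} For $0\le t\le2$, put $\mathcal G_t=\F_{T-2s+st}$ and
\[
\overline W(t)=\frac{W(T-2s+st)-W(T-2s)}{\sqrt s},\qquad V(t)=\frac{U(T-2s+st)-U(T-2s)}{d_Hs^H}.
\]
For a bounded function $\chi$ on $[0,2]$, let $\mathcal R(\chi)=\int_0^2J_-^\alpha(\chi1_{[0,2]})\,d\overline W$. The integrand is bounded by $2\|\chi\|_\infty$, so $\E\mathcal R(\chi)^2\le8\|\chi\|_\infty^2$.

Take $\psi_l$ and $\chi_l$ from Lemma \ref{lem:spline}, with $\mu_n=s\lambda_n$. In \eqref{event}, use \eqref{wiener} and move everything that is known at time $T-2s$ to the right-hand side. Taking linear combinations, we obtain $\mathcal G_0$-measurable variables $\zeta_l$ such that, a.s. on $\mathcal A$,
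\begin{equation}\label{scaled}
\begin{gathered}
\int_{(0,2]}\chi_l\,dV+\mathcal R(\chi_l)=\zeta_l,\qquad0\le l<M,\\
|dV|((0,1])\le\delta M^{2-2H},\qquad|dV|((0,2])\le2^M .
\end{gathered}
\end{equation}

\emph{Step 2: Quantization.} Apply Lemma \ref{lem:quant} to $V$ and $(\mathcal G_t)$, with $n=\lfloor M^2/36\rfloor$ and $\rho=\delta M^{2-2H}$. On $\mathcal A$ we have $V=V^\sharp+\varepsilon$ on $[0,1]$. Here $V^\sharp\in\mathcal V$, and
\[
\#\mathcal V\le e^{M^2/2},\qquad\|\varepsilon\|_2\le500\,\delta M^{-2H}\quad\text{on all of }\Omega .
\]

\emph{Step 3: An adapted drift that imitates $\varepsilon$.} Put $\mu=100M$, $K=100M^2$ and $\Sigma(z)=(z/(z+\mu))^M$. For $\operatorname{Re}z\ge0$ we have $|\Sigma(z)|\le1$ and $|1-\Sigma(z)|\le\min(2,K/|z|)$. The rational function $(1-\Sigma)^2$ is the Laplace transform of a function $h$ on $[0,\infty)$, which is a polynomial times $e^{-\mu t}$ and satisfies $h(0)=0$. Define
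\[
w=h*\varepsilon,\qquad\vartheta=J_+^{1-\alpha}w'' .
\]
Since $w(0)=w'(0)=0$, we have $J_+^\alpha\vartheta=w'$. The process $\vartheta$ is continuous and adapted. Its Laplace transform is that of $\varepsilon$ multiplied by $z^{1+\alpha}(1-\Sigma(z))^2$, and this factor is bounded by $4K^{1+\alpha}\le4000M^{2H+1}$ in the right half-plane. By Plancherel's theorem,
\begin{equation}\label{drift}
\|\vartheta\|_{L^2(0,1)}\le2\cdot10^6\,\delta M\le M/2\quad\text{on all of }\Omega .
\end{equation}
Next, $|1-(1-\Sigma)^2|\le3|\Sigma|$, and Lemma \ref{lem:spline}(i) gives
\[
|\widehat\psi_l(\omega)\Sigma(-i\omega)|\le25^{-M}(1+\omega^2/\mu^2)^{-M/2}.
\]
By Plancherel's theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{imit}
\Big|\int\psi_l'(\varepsilon-w)\,dt\Big|\le3\cdot25^{-M}\|\varepsilon\|_2\Big(\frac1{2\pi}\int_\R\frac{\omega^2\,d\omega}{(1+\omega^2/\mu^2)^M}\Big)^{1/2}\le24^{-M}.
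\end{equation}

\emph{Step 4: Confinement to small cubes.} Let $\widetilde W(t)=\overline W(t)+\int_0^t\vartheta\,dr$ and
\[
Z_l=\int_0^1J_-^\alpha\psi_l\,d\widetilde W=\mathcal R(\psi_l)+\int\psi_lw'\,dt=\mathcal R(\psi_l)-\int\psi_l'w\,dt .
\]
On $\mathcal A$ we have $\int\psi_l\,dV=-\int\psi_l'(V^\sharp+\varepsilon)\,dt$. Together with \eqref{scaled}, this gives
\[
Z_l-\zeta_l-\int\psi_l'V^\sharp dt=\mathcal R(\psi_l-\chi_l)+\int_{(0,2]}(\psi_l-\chi_l)\,dV+\int\psi_l'(\varepsilon-w)\,dt .
\]
The last two terms are each at most $12^{-M}$ in modulus, by Lemma \ref{lem:spline}(iii), \eqref{scaled} and \eqref{imit}. By Chebyshev's inequality, the same holds for the first term, for all $l$, outside an event of probability at most $8M4^{-M}$. Hence $\P(\mathcal A)\le\P(\mathcal A')+8M4^{-M}$, where
\[
\mathcal A'=\bigcup_{v\in\mathcal V}\Big\{\max_l\Big|Z_l-\zeta_l-\int\psi_l'v\,dt\Big|\le3\cdot12^{-M}\Big\}.
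\]

\emph{Step 5: Change of measure.} By \eqref{drift} and Girsanov's theorem, $\widetilde W$ is a $(\mathcal G_t)$-Wiener process on $[0,1]$ under an equivalent probability $\widetilde\P$, and
\[
\widetilde\E\Big(\frac{d\P}{d\widetilde\P}\Big)^2=\widetilde\E\exp\Big(2\int_0^1\vartheta\,d\widetilde W-\int_0^1\vartheta^2dt\Big)\le e^{M^2/4}.
\]
Under $\widetilde\P$, the vector $(Z_l)$ is Gaussian and independent of $\mathcal G_0$. By Lemma \ref{lem:spline}(ii), its covariance matrix is at least $3^{-2M}$ times the identity, so its density is at most $3^{M^2}$. Conditioning on $\mathcal G_0$, we get
\[
\widetilde\P(\mathcal A')\le e^{M^2/2}\,3^{M^2}(6\cdot12^{-M})^M=e^{M^2/2}\,6^M4^{-M^2}\le e^{-M^2/2}.
\]
The Cauchy--Schwarz inequality now gives $\P(\mathcal A')\le e^{-M^2/8}$. Finally, $e^{-M^2/8}+8M4^{-M}\le2^{-M}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Constants $C$ depend only on $H$ and $p$. In Steps 1--4 we assume $\kappa<1$.

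\smallskip
\emph{Step 1: Dyadic form of the series.} For $j\ge0$ such that $\lambda_{2^j}$ exists, and for $i\ge1$, put
\[
\tau_j=\frac{2^j}{\lambda_{2^j}},\qquad s_i=2^{-i}T,\qquad\Delta_i=(T-2s_i,T-s_i],
\]
and let
\[
\mathcal D=\sum_j4^{j\kappa}\min(T,\tau_j)^{1-\kappa}.
\]
We have $n/\lambda_n\le2\tau_j$ for $2^j\le n<2^{j+1}$, and $n/\lambda_n\ge\tau_j/2$ for $2^{j-1}<n\le2^j$. Hence $C^{-1}\mathcal D\le\mathcal M\le C\mathcal D$. If the sequence is infinite and $\mathcal D<\infty$, then $\tau_j\to0$, and so $n/\lambda_n\to0$. It follows that
\begin{equation}\label{equiv}
\mathcal D<\infty\iff\mathcal M<\infty\iff\sum_nn^\kappa\lambda_n^{\kappa-1}<\infty .
\end{equation}

\emph{Step 2: The upper bound.} Assume $\mathcal D<\infty$. For $0<\tau\le T$ define $R>0$ by
\[
R^{2\kappa}=\sum_j4^{j\kappa}\min(1,\tau_j/\tau).
\]
The sum is at most $\tau^{\kappa-1}\mathcal D$, so $R$ is finite. Put $r_j=2^j/R$. Then $\min(1,\tau_j/\tau)\le r_j^{-2\kappa}$, so $\tau/\tau_j\ge r_j^{2\kappa}$ whenever $r_j>1$. With $\eta=(1-2^{-\kappa})/2$, choose
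\[
a_n=\eta\tau2^{-j}\min(r_j,r_j^{-1})^\kappa,\qquad2^j\le n<2^{j+1}.
\]
Then $\sum a_n\le\tau$, and $a_n\lambda_n\ge\eta r_j^\kappa$ if $r_j>1$. Since $r_{j+1}=2r_j$,
\[
\sum_na_n^{-1}e^{-a_n\lambda_n/4}\le\frac{R^2}{\eta\tau}\Big(\sum_{r_j\le1}r_j^{2-\kappa}+\sum_{r_j>1}r_j^{2+\kappa}e^{-\eta r_j^\kappa/4}\Big)\le\frac{CR^2}\tau .
\]
Apply Lemma \ref{lem:filter} with $\tau=s_i/2$. It gives kernels $h_i\in L^2(0,s_i/2)$ whose constants $K_i$ satisfy
\[
K_i^\kappa\le Cs_i^{-\kappa}\sum_j4^{j\kappa}\min(1,\tau_j/s_i).
\]
Define
\[
u_i(t)=-\int_{\Delta_i}h_i(t-r)\,d\beta^H(r),\qquad u=\sum_{i\ge1}u_i .
\]
Each $u_i$ is adapted and continuous in mean square, and we take a progressively measurable version. It vanishes outside $\Delta_i\cup\Delta_{i+1}$, so at most two terms of the sum are nonzero at any time. By Lemma \ref{lem:cut},
\[
\E u_i(t)^2\le C\int_\R\min(2,K_i/|\omega|)^2|\omega|^{1-2H}d\omega\le CK_i^{2-2H}.
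\]
As $u_i(t)$ is Gaussian, $\E|u_i(t)|^p\le CK_i^\kappa$. Summing geometric series in $i$, we obtain
\[
\E\int_0^T|u|^pdt\le C\sum_is_iK_i^\kappa\le C\sum_j4^{j\kappa}\sum_is_i^{1-\kappa}\min(1,\tau_j/s_i)\le C\mathcal D .
\]
The Wiener integral is a bounded operator, so it commutes with integration in $t$. Thus
\[
\int_0^Te^{\lambda_nt}u_i(t)\,dt=-\int_{\Delta_i}e^{\lambda_nr}\Big(\int h_i(t)e^{\lambda_nt}dt\Big)d\beta^H(r)=-\int_{\Delta_i}e^{\lambda_nr}d\beta^H(r).
\]
Summing over $i$ in $L^1(\Omega)$ shows that $\P(\cS)=1$ with $b_n=0$. Hence $\mathcal E_p(T)\le C\mathcal D$.

\smallskip
\emph{Step 3: Estimates valid for every control.} Let $u$ be a control, and let the $b_n$ be $\F_{T_0}$-measurable, where $0\le T_0<T$. Suppose that $0<s\le\min(T-T_0,1/\lambda_1)$. The function $\chi(t)=e^{\lambda_1(t-T+s)}$ takes values in $[1,e]$ on $[T-s,T]$. The first equation in \eqref{event} and Lemma \ref{lem:pred} give
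\begin{equation}\label{one}
\P\Big(\cS\cap\Big\{\int_{T-s}^T|u|\,dt\le\eta s^H\Big\}\Big)\le C\eta\qquad\text{for all }\eta>0 .
\end{equation}
This inequality does not require $\kappa<1$.

Let $\mathcal J_i$ be the set of $j$ with $2^j\ge LM_0$ and $\tau_j\ge Ls_i$. Put $M_i=\sup\{2^j/L:j\in\mathcal J_i\}$, with $M_i=0$ if $\mathcal J_i$ is empty. Then $\sum_{j\in\mathcal J_i}4^{j\kappa}\le CM_i^{2\kappa}$. Each $j$ with $2^j\ge LM_0$ belongs to some $\mathcal J_i$ with $s_i\ge\min(T,\tau_j)/(2L)$. The other $j$ satisfy $\tau_j\le LM_0/\lambda_1$. Consequently
\begin{equation}\label{split}
\mathcal D\le C\min(T,1/\lambda_1)^{1-\kappa}+C\sum_is_i^{1-\kappa}M_i^{2\kappa}.
\end{equation}

If $j\in\mathcal J_i$ and $T-2s_i\ge T_0$, then Proposition \ref{prop} applies with $s=s_i$ and $M=2^j/L$. We combine it with H\"older's inequality, noting that $1-\frac1p+\frac{1-\kappa}p=H$. For some $\eta_0=\eta_0(H,p)>0$, this gives
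\begin{equation}\label{block}
\P\Big(\cS,\ \int_{\Delta_i}|u|^pdt\le\eta_0s_i^{1-\kappa}M^{2\kappa},\ \int_0^T|u|^pdt\le\eta_0s_i^{1-\kappa}2^M\Big)\le2^{-M}.
\end{equation}

For $\Lambda>0$ let $\cS_\Lambda=\cS\cap\{\int_0^T|u|^pdt\le\Lambda\}$. For the rest of this step, suppose that all $M_i$ are finite. Call $i$ \emph{good} if $M_i>0$ and $\eta_0s_i^{1-\kappa}2^{M_i}\ge\Lambda$. For good $i$ with $T-2s_i\ge T_0$, \eqref{block} yields
\begin{equation}\label{good}
\E\Big[1_{\cS_\Lambda}\int_{\Delta_i}|u|^pdt\Big]\ge\big(\P(\cS_\Lambda)-2^{-M_i}\big)\,\eta_0s_i^{1-\kappa}M_i^{2\kappa}.
\end{equation}
The left-hand sides add up to at most $\Lambda$.

If $M_i>0$ and $i$ is not good, then $s_i^{1-\kappa}\le\Lambda/\eta_0$. Since $M_i^{2\kappa}\le C2^{M_i/2}$, we also have $s_i^{1-\kappa}M_i^{2\kappa}\le C(s_i^{1-\kappa}\Lambda)^{1/2}$. Summing a geometric series gives
\begin{equation}\label{bad}
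\sum_{i\text{ not good}}s_i^{1-\kappa}M_i^{2\kappa}\le C\Lambda .
\end{equation}

\emph{Step 4: The lower bound.} Dropping equations can only decrease $\mathcal E_p(T)$, and $\mathcal M$ is the supremum of its partial sums. So we may assume that the sequence is finite, and then all $M_i$ are finite. Let $b_n=0$ and $T_0=0$. Suppose that $\P(\cS)=1$ and $\Lambda:=4\E\int_0^T|u|^pdt<\infty$.

Take $s=\min(T,1/\lambda_1)$ in \eqref{one}, and choose $\eta$ so that the right-hand side equals $\frac12$. H\"older's inequality then gives $\min(T,1/\lambda_1)^{1-\kappa}\le C\Lambda$. By Markov's inequality $\P(\cS_\Lambda)\ge\frac34$, while $2^{-M_i}\le\frac14$ for good $i$. So \eqref{good} and \eqref{bad} show that $\sum_is_i^{1-\kappa}M_i^{2\kappa}\le C\Lambda$. By \eqref{split}, $\mathcal D\le C\Lambda$. This completes the proof of (a).

\smallskip
\emph{Step 5: Proof of (b).} If $\kappa\ge1$, then $1-\frac1p\ge H$, and H\"older's inequality gives $\int_{T-s}^T|u|\,dt=o(s^H)$ a.s. Letting $s\to0$ and then $\eta\to0$ in \eqref{one}, we get $\P(\cS)=0$.

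Now let $\kappa<1$. By \eqref{equiv}, $\mathcal D=\infty$. The sequence $(\lambda_n)$ is infinite, so $M_i$ is nondecreasing and tends to infinity. It suffices to prove that $\P(\cS_\Lambda)=0$ for every $\Lambda$.

If some $M_i$ is infinite, choose such an $i$ with $T-2s_i\ge T_0$. Then \eqref{block} gives $\P(\cS_\Lambda)\le2^{-M}$ for arbitrarily large $M$, as required.

If all $M_i$ are finite, \eqref{split} and \eqref{bad} show that the sum of $s_i^{1-\kappa}M_i^{2\kappa}$ over good $i$ diverges. Suppose that $\P(\cS_\Lambda)>0$. For all large good $i$, \eqref{good} applies and $2^{-M_i}\le\frac12\P(\cS_\Lambda)$. Summing over these $i$ gives $\Lambda=\infty$, a contradiction.

When $p=1$ we have $\kappa<1$. Proposition \ref{prop} then gives \eqref{block} with $|dU|$ in place of $|u|\,dt$, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
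\emph{Step 1: Removal of the neutral term.} Let $x$ be a bounded piecewise continuous path on $(-\infty,T]$. The function $t\mapsto g(x_t)=\int_{-\infty}^tG(s-t)q_2(x(s))\,ds$ is Lipschitz. For almost every $t$ we have $f(x_t)+\frac d{dt}g(x_t)=\tilde f(x_t)$, where
\[
\tilde f(\psi)=f(\psi)+G(0)q_2(\psi(0))-\int_{-\infty}^0G'(\theta)q_2(\psi(\theta))\,d\theta .
\]
Integration by parts shows that $\int_0^tS(t-s)g(x_s)c\,ds\in D(A)$, and that the mild equation is equivalent to
\begin{equation}\label{linear}
\begin{split}
x(t)={}&S(t)\varphi(0)+\int_0^tS(t-s)c\,v(s)\,ds+\int_0^tS(t-s)\sigma\,dB^H(s)\\
&+\sum_{t_k<t}S(t-t_k)I_k(x(t_k)),
\end{split}
\end{equation}
with $v(t)=u(t)+\tilde f(x_t)$. The stochastic convolution is a Gaussian process with continuous paths \cite{DPM}, so its supremum has all moments. The functional $\tilde f$ is Lipschitz for the supremum norm. Pathwise Picard iteration between consecutive impulse times therefore gives a unique solution, which is adapted. In particular, $v$ is again a control.

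\smallskip
\emph{Step 2: The noise does not act along $c$.} A vector orthogonal to all the $e_n/c_n-e_1/c_1$ is a multiple of $c$. So, if the first condition in \eqref{cond} fails, one of these vectors, say $z$, satisfies $\gamma:=\|Q^{1/2}\sigma^*z\|>0$. We have $z\in D(A)$ and $\langle z,c\rangle=0$. For $0<s<T-t_m$, \eqref{linear} gives
\[
\langle x(T)-x(T-s),z\rangle=\int_{T-s}^T\langle x(t),Az\rangle\,dt+\gamma\big(\beta^H(T)-\beta^H(T-s)\big),
\]
where $\beta^H$ is a scalar fBm. By Lemma \ref{lem:pred},
\[
\P\Big(x(T)=x^*,\ \sup_{[0,T]}\|x\|\le\Lambda\Big)\le C_H\gamma^{-1}\Lambda\|Az\|\,s^{1-H}.
\]
Letting $s\to0$ and then $\Lambda\to\infty$ proves (b) in this case.

\smallskip
\emph{Step 3: The noise acts along $c$ and the series diverges.} Now $\sigma B^H=\gamma\beta^Hc$ for some $\gamma>0$ and some scalar fBm $\beta^H$. By \eqref{linear},
\begin{equation}\label{modes}
e^{\lambda_nT}\langle x(T),e_n\rangle=e^{\lambda_nt_m}\langle x(t_m^+),e_n\rangle+c_n\int_{t_m}^Te^{\lambda_nt}\big(v(t)\,dt+\gamma\,d\beta^H(t)\big).
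\end{equation}
Hence $\{x(T)=x^*\}$ is an event of the form \eqref{event} for the control $v/\gamma$, with $\F_{t_m}$-measurable $b_n$. Theorem \ref{th2}(b) completes the proof of (b).

\smallskip
\emph{Step 4: Both conditions hold.} Convergence of the series forces $\kappa<1$. Apply Theorem \ref{th2}(a) to the fBm $\beta^H(t_m+\cdot)-\beta^H(t_m)$. It gives an adapted $u^*\in L^p(\Omega\times(t_m,T))$ such that
\[
\int_{t_m}^Te^{\lambda_nt}\big(u^*(t)\,dt+d\beta^H(t)\big)=0\quad\text{a.s., for all }n .
\]
Define $x$ by \eqref{linear}, with $v=0$ on $[0,t_m]$ and $v=\mathcal Nx(t_m^+)+\gamma u^*$ on $(t_m,T]$. By $(\mathcal H.5)$ and \eqref{modes}, $x(T)=0$ a.s. By $(\mathcal H.3)$, $x(t_m^+)$ has all moments. Hence $v\in L^p(\Omega\times(0,T))$ and $\E\sup_{[0,T]}\|x\|^p<\infty$. The control $u(t)=v(t)-\tilde f(x_t)$ therefore belongs to $L^p(\Omega\times(0,T))$. By Step 1, $x$ is the corresponding mild solution of \eqref{eq1}. This proves (a).
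\end{proof}

\begin{remark}\label{rem:matched}
Part (b) does not extend to arbitrary $X$-valued Lipschitz drifts. Suppose that $c\in D(A)$, $\sigma B^H=\beta^Hc$, $g=0$, $\varphi=0$, and that there are no impulses. Replace $f(x_t)c$ by $-\|c\|^{-2}\langle x(t),c\rangle(Ac+c)$. Then $x(t)=z(t)c$, where $dz=(u-z)\,dt+d\beta^H$. By Theorem \ref{th2}(a) with one exponent, this solution can be steered to zero whenever $\kappa<1$, whatever the spectrum of $A$.
\end{remark}

\section{Example}

Consider the heat equation
\begin{equation}\label{heat}
\left\{\begin{array}{l}
d\big[v(t,\xi)-c(\xi)g(v_t)\big]=\big[\partial_\xi^2v(t,\xi)+c(\xi)f(v_t)+c(\xi)u(t)\big]dt+c(\xi)\,d\beta^H(t),\\[3pt]
v(t_k^+,\cdot)-v(t_k^-,\cdot)=I_k(v(t_k^-,\cdot)),\qquad k=1,\dots,m,\\[3pt]
v(t,0)=v(t,\pi)=0,\qquad v(t,\cdot)=\varphi(t)\ \text{ for }t\le0,
\end{array}\right.
\end{equation}
in $X=L^2(0,\pi)$, where $f,g,I_k$ satisfy $(\mathcal H.2)$ and $(\mathcal H.3)$. Here $e_n=\sqrt{2/\pi}\sin n\xi$ and $\lambda_n=n^2$. We assume that $|c_n|\ge C^{-1}n^{-C}$ for some $C>0$. One such profile is $c(\xi)=\xi$, for which $|c_n|=\sqrt{2\pi}/n$. Hypotheses $(\mathcal H.1)$ and $(\mathcal H.4)$ are clear.

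To check $(\mathcal H.5)$, put $\tau=(T-t_m)/2$. By \cite{FR}, the functions $e^{-n^2t}$ have a biorthogonal family in $L^2(0,\tau)$ with norms at most $C_\tau e^{C_\tau n}$. Convolve its $n$th element with $n^2(1-e^{-n^2\tau})^{-1}1_{(0,\tau)}$. This gives a biorthogonal family $(\varrho_n)$ on $(0,2\tau)$ with a bound of the same form in $L^\infty$. So we may take
\[
(\mathcal Ny)(t)=-\sum_nc_n^{-1}e^{-2\tau n^2}\langle y,e_n\rangle\,\varrho_n(T-t).
\]
The series in \eqref{cond} is $\sum n^{3\kappa-2}$, and Theorem \ref{th1} gives the following result.

\begin{corollary}\label{cor}
Under these assumptions, \eqref{heat} is $L^p$-null controllable if and only if
\[
H>1-\frac1{3p}.
\]
If $\frac12<H\le1-\frac1{3p}$, the law of $v(T,\cdot)$ has no atoms under any adapted control with paths in $L^p(0,T)$.
\end{corollary}

The same conclusion holds for a noisy boundary actuator:
\[
\partial_tv=\partial_\xi^2v,\qquad v(t,0)=u(t)+\dot\beta^H(t),\qquad v(t,\pi)=0 .
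\]
Indeed, the sine coefficients satisfy $dv_n=-n^2v_n\,dt+\sqrt{2/\pi}\,n\,(u\,dt+d\beta^H)$. This is of the form \eqref{eq1} in the space with squared norm $\sum n^{-4}v_n^2$, where $c_n=\sqrt{2/\pi}/n$. If $H\le\frac23$, Theorem \ref{th2}(b) also excludes impulsive boundary controls. No adapted control measure $dU$ of almost surely finite total mass reaches a given state with positive probability.

Theorem \ref{th2}(a) gives the cost for the linear equation without impulses, started at zero. Let $p=2$. If $H>\frac56$ and $0<T\le1$, the least mean energy of a null control satisfies
\[
\mathcal E_2(T)\asymp T^{6H-5}.
\]
If $T=1$ and only the first $N\ge2$ modes are required to vanish, the least mean energy is comparable to
\[
\sum_{n\le N}n^{4-6H}\asymp
\begin{cases}
N^{5-6H},&\frac12<H<\frac56,\\
\log N,&H=\frac56,\\
1,&\frac56<H<1 .
\end{cases}
\]
The implied constants depend only on $H$. For other spectra with $\lambda_n\asymp n^a$, $a>1$, condition \eqref{muntz} with $p=2$ reads $H>\frac12+\frac1{a+1}$.

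\begin{remark}
For $H>\frac34$, the noise in the linear heat equation can be cancelled by an anticipating $u\in L^2(\Omega\times(0,T))$. To see this, let $(\phi_n)$ be the Gram--Schmidt orthonormalization of $(e^{-n^2t})$ in $L^2(0,\infty)$. The Laplace transform of $\phi_n$ is $\sqrt2\,n/(z+n^2)$ times a finite Blaschke product (see \cite{BEZ}). Hence $|\widehat\phi_n(\omega)|^2=2n^2/(n^4+\omega^2)$, and Lemma \ref{lem:cut} gives
\[
\sum_n\E\Big|\int_0^T\phi_n(T-t)\,d\beta^H(t)\Big|^2\le C\sum_nn^{2-4H}<\infty .
\]
So the functional $\phi\mapsto-\int_0^T\phi(T-t)\,d\beta^H(t)$ on the span of the exponentials is a.s. bounded for the norm of $L^2(0,\infty)$, and its norm is square integrable. By a theorem of Schwartz \cite{Sch}, the norms of $L^2(0,\infty)$ and $L^2(0,T)$ are equivalent on this span. The Riesz representation theorem then provides $u$.

Thus, for $\frac34<H\le\frac56$, a control that knows the whole noise path, as in \cite{Lak}, reaches zero almost surely. By Corollary \ref{cor}, every adapted control of finite energy misses zero almost surely.
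\end{remark}

\end{document}
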